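# Communication Lower Bounds and Algorithms for Fully Symmetric Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loop nests that are symmetric in all $d$ of their indices and access symmetric arrays of order $h<d$. Examples are triangle enumeration, squaring a symmetric matrix, and Fock matrix construction. We count the words read by atomic algorithms with a fast memory of size $M$, as $M\to\infty$ and $n^h/M\to\infty$. For every $d$ and $h$, we prove that the optimal leading constant exists, is computable, and is attained by packing copies of small schedules.

The tight constants known for matrix multiplication and SYRK come from a Hong–Kung segment argument matched by a stationary block algorithm. Under full symmetry, we show that the segment bound is never tight. Stationary blocks are optimal when $h$ divides $d$, and are not optimal when $d=h+1\ge3$. For enumerating the triangles of $K_n$, the two standard methods place the optimum between $0.136\,n^3/\sqrt M$ and $0.236\,n^3/\sqrt M$ reads. A new amortized lower bound and a new exchange algorithm narrow these constants to $0.180$ and $0.208$. The exact value in this case remains open.

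## I. Introduction

Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité [1] determined the leading constant of the number of reads required by atomic algorithms for SYRK, SYR2K and SYMM. Their lower bounds cut an execution into segments and apply a geometric inequality to each segment. Their algorithms keep a triangle block in fast memory while the remaining index is streamed. They conclude by suggesting that the approach extends to other symmetric matrix computations and to symmetric tensors.

In their kernels, one loop takes no part in the symmetry. Our goal is to understand what happens when every loop does. Both parts of the method then have to be replaced.

Let $\sigma=d/h$. We prove that a fully symmetric computation on $m$ arrays of dimension $n$ has optimal read cost

$$
(\kappa_{d,h}+o(1))\,\frac{m^\sigma\, n^d}{(h!)^\sigma M^{\sigma-1}}
\qquad (M\to\infty,\ n^h/M\to\infty) \tag{1}
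$$

among atomic algorithms, for a constant $\kappa_{d,h}$. Table I summarizes our results on this constant.

| Case | Segment lower bound | Stationary blocks | This paper |
|---|---|---|---|
| all $d>h$ | $(\sigma-1)^{\sigma-1}/\sigma^\sigma$ | $1/\sigma$ | computable; strictly above the segment bound |
| $h$ divides $d$ | as above | $1/\sigma$ | exactly $1/\sigma$ |
| $\sigma\to\infty$ | $\sim 1/(e\sigma)$ | $1/\sigma$ | $\sim1/\sigma$ |
| $d=h+1\ge3$ | as in the first row | $1/\sigma$ | strictly between the two |
| $d=3,\ h=2$ | $0.385$ | $0.667$ | between $0.510$ and $0.588$ |

*Table I. Bounds on $\kappa_{d,h}$. The middle columns give what the existing methods yield.*

In §IV we prove the lower bounds. The main argument treats three nested loops and does not use segments. It follows one index through the whole execution and amortizes its work over the rises and falls of its share of fast memory.

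In §V we show that any schedule for part of the iteration space can be turned into an equally efficient algorithm for all of it. We also show that schedules of bounded size approach the optimum. In §VI we present the exchange algorithms. In §VII we show that, for read-only arrays, the same constants govern a range of limited-memory parallel computations.

The lower bounds apply to algorithms that perform every iteration with its operands present. They do not apply to Strassen-like algorithms.

## II. Related Work

Hong and Kung [3] introduced the segment argument, and Irony et al. [4] combined it with the Loomis–Whitney inequality. Smith et al. [5] optimized the segment length and obtained the tight constant for matrix multiplication. Beaumont et al. [2] did the same for SYRK and Cholesky, and introduced triangle blocks. The connection between triangle blocks and Steiner systems was developed in [1].

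Olivry et al. [6] automated such lower bounds, without a guarantee of tightness. Eyraud-Dubois et al. [7] strengthened them using dependencies between iterations. The computations considered here have no dependencies to exploit.

For symmetric tensors, Solomonik et al. [8] proved communication bounds for bilinear contraction algorithms. Al Daas et al. [9] found the tight memory-independent parallel constant for a symmetric tensor-times-vector computation. Hu et al. [10] enumerate triangles by streaming vertices past a resident set of edges. Pagh and Silvestri [11] determined the I/O complexity of triangle enumeration up to constant factors, and Silvestri [12] treated larger subgraphs.

We borrow several ideas from combinatorics. Counting the sets created by one read is the basic bound for single-change covering designs [13]. Counting cliques vertex by vertex underlies Keevash's proof of the Kruskal–Katona theorem in Lovász's form [14]. Sweeping the edges of a clique in vertex order is the layout behind the pathwidth of the line graph of $K_n$ [15]. Our packings come from the Rödl nibble, in the form given in [18].

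## III. Preliminaries

### A. Fully Symmetric Atomic Algorithms

Fix integers $d>h\ge1$ and $m\ge1$. An *entry* is a set of $h$ indices from $\{1,\dots,n\}$, and each of $m$ arrays stores one word per entry. An *iteration* is a set of $d$ indices. An algorithm is *atomic* if it performs each iteration at a moment when the words of all $\binom dh$ entries contained in it are in fast memory. We omit iterations with repeated indices, which contribute only lower order terms.

Examples include the following.

- With $(d,h,m)=(3,2,1)$: enumerating the triangles of an edge-weighted complete graph, or evaluating $\operatorname{tr}(\mathbf A^3)$ for symmetric $\mathbf A$.
- With $(3,2,2)$ and $(3,2,3)$: the updates $\mathbf C\mathrel{+}=\mathbf A^2$ and $\mathbf C\mathrel{+}=\mathbf{AB}+\mathbf{BA}$ for symmetric matrices.
- With $(4,2,2)$: building a Fock matrix from a density matrix, with the integrals generated as needed.

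### B. Computation Model

There is an unbounded slow memory and a fast memory of $M$ words. A word of an array enters fast memory only by being *read*. As in the sequential bounds of [1], we count reads.

A *schedule* is a finite sequence of reads, evictions and executions of distinct iterations, for $m=1$ and on any index set. It starts and ends with an empty fast memory, and it need not execute all iterations. If a schedule $S$ holds at most $M$ entries, makes $Q$ reads and executes $T\ge1$ iterations, we put

$$
\kappa(S)=\frac{(h!)^\sigma\, Q\,M^{\sigma-1}}{d!\,T},
\qquad
\kappa_{d,h}=\inf_S\kappa(S).
$$

Two operations preserve $\kappa(S)$.

- *Repetition* runs $S$ several times on disjoint index sets.
- *Expansion* replaces each index by a group of $b$ indices. Each entry then has $b^h$ copies and each iteration has $b^d$ copies, so $(M,Q,T)$ becomes $(b^hM,b^hQ,b^dT)$.

When bounding $\kappa_{d,h}$ from below, we may therefore take both $M$ and $Q/M$ arbitrarily large.

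**Lemma 1.** *An atomic algorithm on $m$ arrays that starts with an empty fast memory and performs $T$ iterations makes at least $\kappa_{d,h}\,m^\sigma d!\,T/((h!)^\sigma M^{\sigma-1})$ reads.*

*Proof.* Expand with $b=m$, and divide the $m^h$ copies of each entry evenly among the $m$ arrays. Read or evict a copy whenever the algorithm reads or evicts the corresponding word of its array. If the algorithm makes $Q$ reads, this gives a schedule with parameters $(m^{h-1}M,\,m^{h-1}Q,\,m^dT)$. The definition of $\kappa_{d,h}$ gives the claim. ∎

### C. Fundamental Results

**Lemma 2** (Kruskal–Katona, in Lovász's form [16]). *If a family has $\binom xd$ sets of size $d$, for real $x\ge d$, then its members contain at least $\binom xk$ sets of size $k$, for $1\le k\le d$. In particular, $X$ entries support at most $(h!X)^{d/h}/d!$ sets of size $d$.*

Here a family of entries *supports* a set if it contains all $h$-subsets of that set.

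**Lemma 3** (Keevash [14]). *For every $h$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $\binom xh$ entries support more than $(1-\delta)\binom x{h+1}$ sets of size $h+1$, then some set of $\lceil x\rceil$ indices contains all but at most $\varepsilon\binom xh$ of the entries.*

**Lemma 4** (generalized Loomis–Whitney inequality [17]). *Let $F$ be a finite set of $d$-tuples, and let $F_J$ be its projection onto the coordinates in $J$. If the weights $\lambda_J\ge0$ satisfy $\sum_{J\ni i}\lambda_J=1$ for every coordinate $i$, then $|F|\le\prod_J|F_J|^{\lambda_J}$.*

**Lemma 5** (Pippenger and Spencer [18]). *For every $f$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If an $f$-uniform hypergraph is $D$-regular, $D\ge1$, and every two vertices lie in at most $\delta D$ common edges, then some matching covers all but an $\varepsilon$ fraction of the vertices.*

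## IV. Memory Dependent Lower Bound Results

### A. Lower Bounds for Any Number of Loops

**Theorem 6.** *Let $d=jh+k$, where $j\ge0$ and either $k=0$ or $k\ge h$. For every $\theta>0$,*

$$
1/\kappa_{d,h}\le(1+\theta)^{k/h}\,(j+1/\theta).
$$

*Proof.* By continuity we may take $\theta$ rational. After expansion and repetition, a schedule divides into segments of exactly $\theta M$ reads.

At most $(1+\theta)M$ entries are resident at some time in a given segment. They support at most $(h!(1+\theta)M)^{k/h}/k!$ sets of size $k$.

Next we count the sets of $j$ entries that are resident simultaneously at some time in the segment. At most $M^j/j!$ are resident at its start, and each read creates at most $jM^{j-1}/j!$ more. The total is at most $(1+j\theta)M^j/j!$.

An iteration can be split into $j$ entries and a distinguished $k$-set in $d!/(j!\,(h!)^j\,k!)$ ways, and each splitting determines the iteration. So the segment executes at most

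$$
(h!M)^\sigma(1+\theta)^{k/h}(1+j\theta)/d!
$$

iterations. Multiplying by the number $Q/(\theta M)$ of segments proves the theorem. ∎

Taking $j=0$ and $\theta=1/(\sigma-1)$ gives the usual *segment bound* $\kappa_{d,h}\ge(\sigma-1)^{\sigma-1}/\sigma^\sigma$. Other choices give the following.

**Corollary 7.** *If $h$ divides $d$, then $\kappa_{d,h}\ge1/\sigma$. In general, $1/\kappa_{d,h}\le\sigma+O(\sqrt\sigma)$, with an absolute implied constant.*

*Proof.* For the first claim, take $k=0$ and let $\theta\to\infty$. For the second, take $h\le k<2h$ and $\theta=\sigma^{-1/2}$. ∎

**Theorem 8.** *For all $d>h\ge1$, we have $\kappa_{d,h}>(\sigma-1)^{\sigma-1}/\sigma^\sigma$.*

*Proof.* Suppose equality holds. Take schedules approaching the infimum, with $M\to\infty$ and $Q/M\to\infty$. Cut them into segments of $R=M/(\sigma-1)$ reads, and define $x$ by $\binom xh=M+R$.

No segment executes more than $\binom xd$ iterations, and the average segment executes $(1-o(1))\binom xd$. Hence two consecutive segments both execute $(1-o(1))\binom xd$ iterations.

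Let $E$ and $E'$ be the sets of entries resident during these two segments. By Lemma 2, each has size $(1-o(1))(M+R)$ and supports $(1-o(1))\binom x{h+1}$ sets of size $h+1$. By Lemma 3, there are index sets $U$ and $U'$ of size $(1+o(1))x$ that contain all but $o(M)$ entries of $E$ and $E'$, respectively.

Apply Lemma 4 with equal weights on all $h$-sets of coordinates. It shows that only $o(M^\sigma)$ iterations of either segment use an exceptional entry. Thus the first segment executes all but $o(M^\sigma)$ of the $d$-subsets of $U$, and the second does the same for $U'$.

The second segment makes only $R$ reads, so $|E\cap E'|\ge M-o(M)$. It follows that $|U\cap U'|=\Omega(M^{1/h})$. Almost all of the $\Omega(M^\sigma)$ iterations inside $U\cap U'$ are then executed in both segments, a contradiction. ∎

### B. Key Optimization Problem

The amortized bound for three nested loops reduces to an inequality in two variables. Set $\alpha=0.64$ and $\beta=0.68$, and define

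$$
H(x)=\sqrt{1+2x^2},\qquad
\varphi(x)=\Big(\frac\beta2-\alpha\Big)x+\frac{x^2}2-\frac{\beta x^3}6,\qquad
\chi(x)=(1-\beta x)\frac{x+H(x)}2-\alpha .
$$

**Lemma 9.** *For all $x,y\in[0,1/\beta]$, we have $\chi(y)\le0$ and*

$$
\varphi(y)-\varphi(x)+(H(y)-y)\chi(y)\le-0.007 .
$$

*Proof.* Let $G(y)=(1-\beta y)H(y)$. Since $\beta>1/2$,

$$
G'(y)=-\frac{4\beta y^2-2y+\beta}{H(y)}<0 .
$$

We have $2\chi(y)+2\alpha=y(1-\beta y)+G(y)$. For $y\le0.3$ this is at most $0.239+1$. For $y\ge0.3$ it is at most $1/(4\beta)+G(0.3)<0.368+0.865$. Both bounds are below $2\alpha=1.28$, so $\chi\le0$.

Since $(H(y)-y)(H(y)+y)=1+y^2$,

$$
\psi(y):=\varphi(y)+(H(y)-y)\chi(y)=\frac12+y^2-\frac{2\beta}3y^3-\alpha H(y).
$$

Its derivative is $\psi'(y)=2y\,(G(y)-\alpha)/H(y)$. We have $G(0.88)=0.6411\ldots$ and $G(0.89)=0.6346\ldots$, so $\psi$ is maximized in $[0.88,0.89]$. On that interval $\psi'<0.002$. As $\psi(0.88)=-0.05629\ldots$, we obtain $\psi\le-0.056$.

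Finally, $\varphi$ is convex on $[0,1/\beta]$, with $\varphi(0.34)=-0.04865\ldots$ and $0<\varphi'(0.34)<0.0007$. Its tangent at $0.34$ gives $\varphi\ge-0.049$. ∎

### C. Sequential Lower Bound for Three Nested Loops

For $(d,h)=(3,2)$ we call indices, entries and iterations *vertices*, *edges* and *triangles*. The next theorem is a dynamic counterpart of Lemma 2. It holds for triangle enumeration in any input graph.

**Theorem 10.** *A schedule with $Q$ reads and at most $M$ resident edges executes at most $\frac{1.96}{3}\sqrt{2M}\,Q$ triangles. Equivalently, $\kappa_{3,2}\ge25/49$.*

*Proof.* By expansion, we may let $M$ tend to infinity. Let $r$ be the least real number such that $r\ge\sqrt{2M}$ and $r/\beta$ is an integer. Write $x_i=i/r$.

*Step 1: reduction to one vertex.* Fix a vertex $v$. Let $p$ be its current degree in the resident graph. Let $Q_v$ be the number of reads of edges at $v$, and $T_v$ the number of executed triangles containing $v$.

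Consider an executed triangle $\{v,u,u'\}$ and the last read of each of its edges before its execution. We say that the triangle is *opened* by the later of the reads of $vu$ and $vu'$, and *closed* by the read of $uu'$. These two events may occur in either order. A read that raises $p$ to $i$ opens at most $i-1$ triangles. Any read closes at most one.

We will prove that

$$
\sum_{\text{closings}}\Big(1-\frac{\beta p}{r}\Big)\le\alpha rQ_v. \tag{2}
$$

This gives $T_v\le\alpha rQ_v+(\beta/r)\sum_{\text{reads}}p$. The degrees always sum to at most $2M\le r^2$, and $\sum_vQ_v=2Q$. Summing over $v$ therefore yields $3T\le(2\alpha+\beta)rQ=1.96\,rQ$. Since $r/\sqrt{2M}\to1$, the theorem follows.

*Step 2: a bounded balance.* Let $w$ be the number of openings so far minus the number of closings so far. A triangle that is opened but not yet closed has both of its edges at $v$ resident. A triangle that is closed but not yet opened has its opposite edge resident. Hence, at all times,

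$$
-M\le w\le p^2/2. \tag{3}
$$

*Step 3: excursions.* An *excursion of level $i$* runs from a read that raises $p$ to $i$ through the next eviction that lowers $p$ to $i-1$. There is one excursion for each read at $v$. The excursions form a forest under inclusion. The *size* $\ell$ of an excursion is the number of nodes in its subtree.

Call an excursion of level $i+1$ *large* if

$$
i<r/\beta\quad\text{and}\quad \ell-1>r\,(H(x_i)-x_i).
$$

Call it *small* otherwise. Passing to the parent increases $\ell$ by at least one and increases the threshold by at most one, because $H$ is increasing. So the parent of a large excursion is large.

Give each event the weight $g=1-\beta q/r$, where $q$ is the number of large excursions containing it. Then $g\ge0$. At a closing we have $q\le p$, and so $g\ge1-\beta p/r$.

Openings and closings are equal in number. Therefore

$$
\sum_{\text{closings}}g=\sum_{\text{openings}}g+\frac\beta r\sum_{E\text{ large}}\Delta_Ew,
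$$

where $\Delta_Ew$ is the change in $w$ across $E$. By (3), $\Delta_Ew\le(i^2+r^2)/2$ when $E$ has level $i$.

For an excursion $E$ of level $i$ whose first event has weight $g_E$, define

$$
e(E)=(i-1)g_E-\alpha r+
\begin{cases}\beta(i^2+r^2)/(2r)&\text{if $E$ is large,}\\[2pt] 0&\text{if $E$ is small.}\end{cases}
$$

To prove (2), it suffices to show that $\sum_Ee(E)\le0$.

*Step 4: individual contributions.* A large excursion of level $i$ has $g_E=1-\beta x_i$. Thus

$$
e(E)\le r\Big(x_i(1-\beta x_i)+\frac\beta2(1+x_i^2)-\alpha\Big)=r\varphi'(x_i). \tag{4}
$$

Now consider a maximal subtree of small excursions, of size $\ell$, whose root has level $i+1$. All its members have $g_E=1-\beta x_i$. We claim that

$$
\sum_{E\text{ in the subtree}}e(E)\le\ell\,r\chi(x_i)\le0. \tag{5}
$$

If $i=r/\beta$, the weights vanish and (5) is immediate. Otherwise $\ell-1\le r(H(x_i)-x_i)$. The $t$-th excursion to start in the subtree has level at most $i+t$. So the average of (level $-\,1$) over the subtree is at most

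$$
i+\frac{\ell-1}2\le r\,\frac{x_i+H(x_i)}2,
$$

which gives (5).

*Step 5: summation along paths.* Partition the forest of large excursions into descending paths, each ending at an excursion with no large child. Consider one such path, with levels $i_0+1,\dots,i_1$, and put $x=x_{i_0}$ and $y=x_{i_1}$. By (4), its members contribute at most $r^2(\varphi(y)-\varphi(x))+O(r)$.

The last excursion of the path is large, so it has at least $r(H(y)-y)-O(1)$ proper descendants. All of them are small. By (5), they contribute at most $r^2(H(y)-y)\chi(y)+O(r)$. The implied constants are absolute.

By Lemma 9, the path and these descendants together contribute at most $-0.007r^2+O(r)$, which is negative for large $M$. Different paths use disjoint sets of descendants. All remaining excursions belong to maximal small subtrees, which contribute at most zero by (5). This proves (2). ∎

## V. Block Partitions from Small Schedules

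### A. Packing a Schedule

Steiner systems partition a symmetric iteration space into copies of one particular shape. Since we do not know the best shape in advance, we need a partition that works for any schedule.

**Theorem 11.** *Fix $d>h\ge1$ and $m\ge1$. As $M\to\infty$ and $n^h/M\to\infty$, the minimum number of reads of an atomic algorithm is given by (1).*

*Proof.* The lower bound is Lemma 1 with $T=\binom nd$.

For the upper bound, fix a schedule $S$ with parameters $(M_0,Q_0,T_0)$. Let $F$ be its set of iterations. Put

$$
b=\big\lfloor(M/(mM_0))^{1/h}\big\rfloor,\qquad N=\lceil n/b\rceil .
$$

Both tend to infinity. Divide the indices into $N$ groups of size at most $b$. A *block* consists of the words associated with a multiset of $h$ groups, so it has at most $mb^h$ words.

Form a $T_0$-uniform hypergraph whose vertices are the $d$-sets of groups and whose edges are the copies of $F$. By symmetry it is regular, say of degree $D$.

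Take two distinct vertices $I$ and $I'$. For large $N$, the permutations of the groups that preserve $I$ send $I'$ to at least $N-d$ different vertices. Each of these shares the same number of edges with $I$. Hence $I$ and $I'$ lie in at most $T_0D/(N-d)$ common edges. By Lemma 5, disjoint copies of $F$ cover all but $o(N^d)$ of the $d$-sets of groups.

For each of these copies, run $S$ with blocks in place of entries. This uses at most $mM_0b^h\le M$ words and makes $Q_0$ block reads.

There remain $o(N^d)$ multisets of $d$ groups, including those with a repeated group. Process each by reading its at most $\binom dh\le M_0$ blocks. The total number of words read is at most

$$
\Big(\frac{Q_0}{T_0}\binom Nd+o(N^d)\Big)mb^h
=(\kappa(S)+o(1))\frac{m^\sigma n^d}{(h!)^\sigma M^{\sigma-1}} .
$$

Taking the infimum over $S$ completes the proof. ∎

### B. Computing the Optimal Constant

Enumerating schedules gives upper bounds that converge to $\kappa_{d,h}$. The next theorem bounds the rate of convergence, so the same enumeration also certifies lower bounds.

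**Theorem 12.** *There is a constant $C$, computable from $d$, such that for $0<\varepsilon<1/2$ some schedule with at most $\varepsilon^{-C}$ reads has $\kappa(S)\le(1+\varepsilon)\kappa_{d,h}$. Consequently, $\kappa_{d,h}$ can be computed to any prescribed accuracy.*

*Proof.* Write $\kappa=\kappa_{d,h}$. We have $\kappa>0$ by Theorem 6, and $\kappa\le1$ by reading all entries of a large index set. Let $\eta$ be the reciprocal of a large integer. All implied constants below are computable from $d$.

*Shortening.* Take a schedule with $\kappa(S)\le(1+\eta)\kappa$. Expand it so that $M$ is sufficiently large and $\eta M$ is an integer. Repeat it, and cut it into pieces of $M/\eta$ reads. Choose the piece with the most iterations, and precede it by reads of its initial memory contents.

Divide this piece into $O(\eta^{-2})$ stretches of at most $\eta M$ reads. Delay evictions to the end of each stretch, restoring the original memory contents there and dropping redundant reads. No stretch now reads an entry twice. The resulting schedule has

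$$
\text{memory}\le(1+\eta)M,\qquad
\text{reads}\le\frac{(1+\eta)M}{\eta},\qquad
\text{iterations}\ge(1-O(\eta))\frac{(h!M)^\sigma}{d!\,\kappa\,\eta}. \tag{6}
$$

*Removing high degrees.* Put $u=M^{1/h}$ and $K=\eta^{-h(d+1)}$. The schedule uses at most $2u^h/\eta$ entries. For $1\le j<h$, call a $j$-set *heavy* if it lies in more than $Ku^{h-j}$ of them. There are $O(u^j/(\eta K))$ heavy $j$-sets.

To count the iterations containing a heavy $j$-set, write them as tuples with that set in the first $j$ coordinates. Apply Lemma 4 with the following weights.

- If $d-j\ge h$, give weight $1$ to the set of the first $j$ coordinates. Spread weight $(d-j)/h$ evenly over the $h$-subsets of the other coordinates.
- If $d-j<h$, give weight $(d-h)/j$ to the set of the first $j$ coordinates. Spread weight $1$ evenly over the $h$-sets that contain all the other coordinates.

In both cases the count is $O(\eta^{-d}K^{-1/h}u^d)=O(\eta u^d)$. We may therefore delete every entry containing a heavy set, together with the iterations that use it, and retain (6).

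After the deletion, each nonempty $j$-set lies in at most $Ku^{h-j}$ entries. It also lies in $O(K^du^{d-j})$ iterations. To see this, extend it to an entry if $j<h$, and then add one index at a time, with at most $Ku$ choices for each.

*Sampling.* Keep each index independently with probability $R/u$, where $R\ge1$ depends only on $\eta$ and $d$. We need to control $O(\eta^{-2})$ families: the iterations, the entries read in each stretch, and the entries resident in each stretch.

Each is a family of $O(\eta^{-d}u^k)$ sets of size $k\in\{h,d\}$. Summing over intersecting pairs of members, the number of surviving members has variance at most

$$
\sum_{j=1}^kO(\eta^{-d}u^k)\,K^du^{k-j}(R/u)^{2k-j}=O(\eta^{-d}K^dR^{2k-1}).
$$

Take $R=K^d\eta^{-d-7}$. For small $\eta$, Chebyshev's inequality gives a sample in which every one of these counts is within $\eta^2R^k$ of its mean.

Restrict the schedule to this sample. It satisfies (6) with $R^h$ in place of $M$, up to factors $1+O(\eta)$. So it has $\kappa(S)\le(1+O(\eta))\kappa$ and makes $O(R^h/\eta)=\eta^{-O(1)}$ reads. Taking $\eta$ proportional to $\varepsilon$ proves the first claim.

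Up to renaming indices, there are finitely many schedules with a given number of reads. Exhaustive search gives the second claim. ∎

This search is far too large to be practical, so explicit schedules are still needed.

## VI. Sequential Algorithms

By Theorem 11, it is enough to describe efficient schedules for part of the iteration space.

### A. Stationary Blocks

The direct analogue of a triangle block algorithm keeps all entries on $c$ indices resident and streams further indices one at a time. Each streamed index costs $\binom c{h-1}$ reads and enables $\binom c{d-1}$ iterations. The memory requirement is $\binom{c+1}h$. For a long stream and large $c$, we get $\kappa(S)\to h/d$. Combining this with Corollary 7 gives the following.

**Theorem 13.** *If $h$ divides $d$, then $\kappa_{d,h}=h/d$. In general, $\sigma\le1/\kappa_{d,h}\le\sigma+O(\sqrt\sigma)$.*

For example, the optimal atomic Fock matrix construction reads $(1+o(1))\,n^4/(2M)$ words. This is twice the segment bound.

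For triangles, no other choice of resident graph improves this kind of algorithm. A streamed vertex with $\ell$ edges completes at most $\min(\ell^2/2,M)\le\ell\sqrt{M/2}$ triangles, which corresponds to $\kappa(S)\ge2/3$.

### B. The Exchange Algorithm for Three Nested Loops

The exchange algorithm replaces a constant fraction of the resident vertices at once. It also processes the triangles that join departing vertices to arriving ones. The benefit of doing so is of first order in the fraction exchanged, while the extra memory is only of second order.

**Algorithm 1** (one exchange). Let $a\le c$ and $s=c+a$.

*Require:* the resident edges are the pairs in $\{1,\dots,c\}$.

*Ensure:* every triangle in $\{1,\dots,s\}$ with a vertex above $c$ has been executed, and the resident edges are the pairs in $\{a+1,\dots,s\}$.

For $y=1,\dots,s$:

1. Read $\{y,z\}$ for all $z>\max(y,c)$.
2. Execute $\{x,y,z\}$ for all $x<y<z$ with $z>c$.
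3. Evict $\{x,y\}$ for all $x\le\min(a,y-1)$.

An edge is either resident initially or read at the step of its smaller endpoint. It is not evicted before the end of the step of its larger endpoint. So all three edges of a triangle are resident at the step of its middle vertex.

**Memory requirement.** Step $y$ reads at most $a$ edges and evicts $\min(a,y-1)$. The number of resident edges therefore never exceeds

$$
\binom c2+a+\sum_{y=1}^{a}(a-y+1)=\frac{c^2+a^2}{2}+O(c).
$$

**Bandwidth cost.** One exchange makes $\binom s2-\binom c2$ reads and executes $\binom s3-\binom c3$ triangles. It leaves a clique on $c$ vertices, so it can be repeated with $a$ new vertices each time. Over many exchanges, the cost of reading the first clique is negligible. As $c\to\infty$ with $a/c$ fixed,

$$
\kappa(S)\to\frac{s^2-c^2}{s^3-c^3}\sqrt{c^2+a^2}.
$$

The ratio $a:c=3:5$ gives $13\sqrt{34}/129$. Together with Theorems 10 and 11, this proves the following.

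**Theorem 14.** *We have*

$$
0.510<\frac{25}{49}\le\kappa_{3,2}\le\frac{13\sqrt{34}}{129}<0.588 .
$$

*Thus, when $M$ and $n^2/M$ are sufficiently large, an optimal atomic enumeration of the triangles of $K_n$ makes between $0.180\,n^3/\sqrt M$ and $0.208\,n^3/\sqrt M$ reads.*

In the same regime, the algorithm squares a symmetric matrix with at most $0.588\,n^3/\sqrt M$ reads. An optimal SYRK algorithm uses about $0.707\,n^3/\sqrt M$. For $\mathbf{AB}+\mathbf{BA}$ with symmetric inputs, the constant is $1.080$, against $1.414$ for SYR2K. These comparisons concern reads only, since the exchange algorithm writes back every output word it reads.

### C. Exchange for Higher Order Tensors

**Theorem 15.** *If $d=h+1\ge3$, then $\kappa_{d,h}<h/d$.*

*Proof.* Let $U$, $V$ and $W$ be disjoint sets of departing, remaining and arriving indices. Take $|U|=|W|=\varepsilon c$ and $|U\cup V|=c$. Start with all entries in $U\cup V$ resident. We execute every iteration in $U\cup V\cup W$ that meets $W$, in three stages.

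1. Read all missing entries that have at least two indices in $U\cup W$. Execute the required iterations with at least three such indices.
2. For each $(h-1)$-set $Y\subseteq V$ in turn, read the entries $Y\cup\{w\}$ for $w\in W$. Execute the required iterations that consist of $Y$ and two indices of $U\cup W$. Then evict the entries $Y\cup\{u\}$ for $u\in U$.
3. Execute the iterations that consist of one index of $W$ and $h$ indices of $V$. Evict all entries that meet $U$.

An iteration in stage 2 needs two entries containing $Y$, both of which are resident at that step. Its other entries have two indices in $U\cup W$ and have been resident since stage 1. At the end, exactly the entries in $V\cup W$ are resident, so the exchange can be repeated.

Stage 1 adds $O(\varepsilon^2c^h)$ entries, and each step of stage 2 evicts as many entries as it reads. As $c\to\infty$, the memory requirement is therefore $(1+O(\varepsilon^2))c^h/h!$. Every entry meeting $W$ is read once. Hence

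$$
\kappa_{d,h}\le\frac{(1+\varepsilon)^h-1}{(1+\varepsilon)^d-1}\,(1+O(\varepsilon^2))
=\frac hd\Big(1-\frac\varepsilon2+O(\varepsilon^2)\Big).
$$

A sufficiently small $\varepsilon$ completes the proof. ∎

## VII. Limited Memory Parallel Algorithms

We use the parallel model of [1], with $P$ fully connected processors, bidirectional links and local memories of size $M$.

**Corollary 16.** *Suppose that the arrays are read-only and may be distributed as we choose. Suppose also that*

$$
n^h/P=o(M),\qquad P=o(M),\qquad P=o\big((n^h/M)^\sigma\big).
$$

*Then the optimal bandwidth cost of an atomic parallel algorithm is the expression (1) divided by $P$.*

*Proof.* Some processor performs at least $\binom nd/P$ iterations. Apply Lemma 1 to it, treating its initial data and the words it receives as reads. The initial data number at most $M$ words, which is of lower order by the third assumption. This gives the lower bound.

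For the upper bound, use the algorithm of Theorem 11 and spread every block evenly over all processors. By the first two assumptions, this takes $o(M)$ words per processor, which we reserve. Divide the copies of $S$ evenly among the processors, and do the same with the remaining multisets of groups.

The processors advance in rounds, each fetching one block per round. A round is an all-to-all exchange in which each processor sends and receives at most $mb^h+P=(1+o(1))mb^h$ words. Since $P=o(N^d)$, there are $(1+o(1))\,Q_0\binom Nd/(T_0P)$ rounds. The total is the sequential cost divided by $P$, up to a factor $1+o(1)$. ∎

## VIII. Conclusion

For atomic fully symmetric computations, the optimal number of reads has a computable leading constant, attained by packing small schedules. The segment bound misses this constant for every $d>h$. Stationary blocks attain it when $h$ divides $d$, and miss it when $d=h+1\ge3$. In particular, neither standard technique is tight for three nested loops.

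We have not found a closed form for $\kappa_{3,2}$, and our bounds differ by a factor of about $1.15$. Theorem 10 treats each vertex separately, so a sharper bound would need to use how the excursions of different vertices constrain one another. It is open whether Algorithm 1, with the best ratio $a/c$, is optimal. It is also open whether stationary blocks are optimal for odd $d\ge5$ and $h=2$.

## References

[1] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, M. Vérité. Communication lower bounds and optimal algorithms for symmetric matrix computations. arXiv:2409.11304.

[2] O. Beaumont, L. Eyraud-Dubois, J. Langou, M. Vérité. I/O-optimal algorithms for symmetric linear algebra kernels. SPAA 2022; arXiv:2202.10217.

[3] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.

[4] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.

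[5] T. M. Smith, B. Lowery, J. Langou, R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[6] A. Olivry, J. Langou, L.-N. Pouchet, P. Sadayappan, F. Rastello. Automated derivation of parametric data movement lower bounds for affine programs. PLDI 2020; arXiv:1911.06664.

[7] L. Eyraud-Dubois, G. Iooss, J. Langou, F. Rastello. Tightening I/O lower bounds through the hourglass dependency pattern. arXiv:2404.16443.

[8] E. Solomonik, J. Demmel, T. Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. *SIAM J. Sci. Comput.* 43, 2021.

[9] H. Al Daas et al. Minimizing communication for parallel symmetric tensor times same vector computation. arXiv:2506.15488.

[10] X. Hu, Y. Tao, C.-W. Chung. Massive graph triangulation. SIGMOD 2013.

[11] R. Pagh, F. Silvestri. The input/output complexity of triangle enumeration. PODS 2014; arXiv:1312.0723.

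[12] F. Silvestri. Subgraph enumeration in massive graphs. arXiv:1402.3444.

[13] W. D. Wallis, J. L. Yucas, G.-H. Zhang. Single change covering designs. *Des. Codes Cryptogr.* 3, 1993.

[14] P. Keevash. Shadows and intersections: stability and new proofs. *Adv. Math.* 218, 2008.

[15] D. J. Harvey, D. R. Wood. Treewidth of the line graph of a complete graph. *J. Graph Theory* 79, 2015.

[16] L. Lovász. *Combinatorial Problems and Exercises*, Exercise 13.31. North-Holland, 1979.

[17] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[18] N. Pippenger, J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A* 51, 1989.
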